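# Neighborhood radius and root finding in growing random trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider random trees in which each new vertex joins an existing one with probability proportional to a function $f$ of its degree. We assume that $f$ is non-decreasing with bounded increments, that $f(k)/k\to a$, that there is a Malthusian rate $\lambda>a$, and that $\sum_k f(k)^{-2}<\infty$ (the persistent regime). Banerjee and Huang showed that ranking by degree gives a confidence set for the root, with error $\varepsilon$, of size $\varepsilon^{-\lambda/f(1)+o(1)}$. We determine how far this can be improved by ranking vertices by an arbitrary function of their radius $r$ neighborhoods, degrees included. For fixed $r$, the optimal size is $\varepsilon^{-\gamma_r+o(1)}$, where
$$\gamma_r=\max\Big\{\frac{\lambda}{f(1)+rf(2)},\ \frac{a}{f(1)}\Big\}.$$
For $f(k)=k+\beta$, radius $r$ attains the exponent of the best unrestricted algorithm if and only if $r\ge(1+\beta)^2/(2+\beta)$. For $f(k)=k^\alpha$ with $1/2<\alpha<1$, no fixed radius does. In that case we find the optimal size up to constants for each fixed $r$, and its logarithm to first order uniformly in $r$. There is an explicit critical radius $r_*$ of order $\sqrt{\log(1/\varepsilon)}$, and restricting to radius $xr_*$, $0<x\le1$, asymptotically multiplies the logarithm of the optimal size by $(x+1/x)/2$.

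**Keywords:** attachment functions; continuous time branching processes; local centrality measures; root finding algorithms.

## 1 Introduction

A growing network keeps traces of its early history. In many models a single unlabeled snapshot yields a short list of vertices that is likely to contain the first one, and the length of this list does not grow with the network. Such lists are usually made by scoring every vertex and keeping the best. The degree is the cheapest score, while scores built from subtree sizes need the whole network. This article studies the range in between. We ask how short the list can be when each score is computed from a neighborhood of a given radius.

### 1.1 Model definition

Fix an attachment function $f:\mathbb N\to(0,\infty)$. The tree $\mathcal G_1$ is a single edge $v_0v_1$, and $v_0$ is called the root. To obtain $\mathcal G_{n+1}$, join a new vertex $v_{n+1}$ to a vertex $v$ of $\mathcal G_n$ chosen with probability proportional to $f(\deg v)$. This is the tree case of the model in [BH23].

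### 1.2 Local centrality measures and root finding algorithms

A *centrality measure* is an isomorphism invariant real function $\Psi(G,v)$ of a finite tree $G$ and a vertex $v$.

**Definition 1.1.** Let $r\in\mathbb N_0$. The *$r$-view* of $v$ is the ball of radius $r$ rooted at $v$, with every vertex marked by its degree in $G$. A centrality measure is *$r$-local* if $\Psi(G,v)$ depends only on the $r$-view of $v$ and on the multiset of degrees of $G$. Every centrality measure is called $\infty$-local.

The number of top-ranked vertices needed to capture the root with probability $1-\varepsilon$ is called the *budget*. The closest earlier results are the following.

(i) *Radius zero.* In the persistent regime $\sum_k f(k)^{-2}<\infty$, identified in [DM09, BB21], Banerjee and Huang [BH23] proved that the degree has budget $\varepsilon^{-\lambda/\min f+o(1)}$ on trees, where $\lambda$ is the Malthusian rate. For $f(k)=k+\beta$ the exponent is $(2+\beta)/(1+\beta)$. Jordan centrality, which is global, has the same exponent there [BB22].

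(ii) *Radius one.* For $f(k)=k$, Bubeck, Devroye and Lugosi [BDL17] showed that every algorithm needs budget of order at least $1/\varepsilon$. Contat, Curien, Lacroix, Lasalle and Rivoirard [CCLLR24] reached $\varepsilon^{-1+o(1)}$ using products of the degrees of adjacent vertices. So for this one attachment function, radius one gives the optimal exponent.

(iii) *Unrestricted radius.* For uniform attachment, which is not persistent, the optimal budget is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ [BDL17, AFKLT24]. It is attained by rumor centrality [SZ11]. Several classical measures are compared for this model in [CDL26].

A different notion of locality, in which an algorithm walks through the graph, is studied in [FP17].

These results leave two questions. What is the best budget at a given radius? At what radius does locality stop costing anything?

### 1.3 Our contribution

We answer both questions for trees under the assumptions of Section 1.4. Theorem 2.2 gives the optimal exponent at every fixed radius. When locality affects the exponent and $f(1)<f(2)<f(3)$, it also gives the budget up to constants. Corollary 2.3 shows that the conclusion of (ii) extends to $f(k)=k+\beta$ exactly when $\beta\le(\sqrt5-1)/2$. Theorem 2.5 lets the radius depend on $\varepsilon$, under an integrability condition that holds when $f(k)\le Ck^\alpha$ for some $\alpha<1$.

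The main step is a lower bound that applies to all $r$-local measures at once. It builds on the exchangeability argument for degrees in [BH23, Section 5], and on the idea from [BDL17] of placing the root at the end of a long path. We combine them through a rerooting inequality for branching processes. The matching upper bounds use only the largest degree within each distance $0,1,\dots,r$ of a vertex.

Section 2 states the results. Sections 3 and 4 contain branching process and martingale estimates, and Section 5 develops the lower bounds. Sections 6 and 7 prove the two theorems.

**Notation.** Positive constants $c,C$ may change between lines. They depend on $f$ and on any parameter declared fixed. We write $\|\cdot\|_p$ for the $L^p$ norm, and
$$L=\log(1/\varepsilon),\qquad \Phi(k)=\sum_{i=1}^{k-1}\frac1{f(i)},\qquad w_r=f(1)+rf(2).$$
Let $\sigma_k=\sum_{i\le k}E_i/f(i)$, where the $E_i$ are independent mean one exponentials. Let $\mu$ be the intensity measure of $\{\sigma_k\}_{k\ge1}$, and put
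$$\hat\xi(\theta)=\sum_{k\ge1}e^{-\theta\sigma_k},\qquad \hat\mu(\theta)=E\hat\xi(\theta)=\sum_{k\ge1}\prod_{i=1}^k\frac{f(i)}{\theta+f(i)}.$$

### 1.4 Assumptions on attachment functions

The following are assumed throughout.

**(A1)** $f$ is non-decreasing, $\Delta:=\sup_k(f(k+1)-f(k))<\infty$, and $f(k)/k\to a\in[0,\infty)$.

**(A2)** $\Sigma:=\sum_k f(k)^{-2}<\infty$.

**(A3)** There is $\lambda>a$ with $\hat\mu(\lambda)=1$.

For $\eta\ge0$ define the increasing function
$$\kappa(\eta)=\sum_{i\ge1}\Big[\frac\eta{f(i)}-\log\Big(1+\frac\eta{f(i)}\Big)\Big].$$
The $i$th term is at most $\min\{\eta^2/f(i)^2,\eta/f(i)\}$. Hence $\kappa$ is finite, and by dominated convergence
$$\kappa(\eta)=o(\eta^2)\quad\text{as }\eta\to\infty.\tag{1.1}$$
Direct computation gives
$$e^{-\eta\Phi(k+1)}\le Ee^{-\eta\sigma_k}\le e^{\kappa(\eta)-\eta\Phi(k+1)}.\tag{1.2}$$

**Remark 1.2.** Since $\Phi(k)/\log k\to1/a\in(0,\infty]$, (1.2) shows that $\hat\mu(\theta)$ is finite for $\theta>a$ and infinite for $\theta<a$. When $a=0$, (A3) is automatic because $\hat\mu(0+)=\infty$. Thus $f(k)=k^\alpha$ with $1/2<\alpha<1$ satisfies all three assumptions. So does $f(k)=k+\beta$ with $\beta>-1$, for which $a=1$, $\hat\mu(\theta)=(1+\beta)/(\theta-1)$ and $\lambda=2+\beta$.

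## 2 Main results

Let $H_{K,\Psi}(G)$ consist of the $K$ vertices with the largest $\Psi$ values, or of all vertices if there are fewer than $K$. Ties are broken by independent uniform labels, so that tie-breaking carries no information.

**Definition 2.1.** For $\varepsilon\in(0,1)$, the budget $K_\Psi(\varepsilon)$ is the least $K$ such that
$$\liminf_{n\to\infty}P(v_0\in H_{K,\Psi}(\mathcal G_n))\ge1-\varepsilon,$$
or $\infty$ if there is none. For $r\in\mathbb N_0\cup\{\infty\}$, let $K_r(\varepsilon)$ be the minimum of $K_\Psi(\varepsilon)$ over $r$-local $\Psi$.

The minimizing measure may depend on $f$ and $\varepsilon$. The posterior probability of being the root is a centrality measure, so $K_\infty(\varepsilon)$ is the optimal budget among all algorithms that see the unlabeled tree.

Let $D_i(v)$ be the largest degree within distance $i$ of $v$. We will use the $r$-local measure
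$$\Psi_r(v)=f(1)\,\Phi(D_0(v))+f(2)\sum_{i=1}^r\Phi(D_i(v)).\tag{2.1}$$

### 2.1 Fixed radius

**Theorem 2.2.** *Assume (A1)–(A3). Fix $r\in\mathbb N_0$ and let $\gamma_r=\max\{\lambda/w_r,\ a/f(1)\}$.*

*(i) As $\varepsilon\to0$, both $K_r(\varepsilon)$ and $K_{\Psi_r}(\varepsilon)$ equal $\varepsilon^{-\gamma_r+o(1)}$, while $K_\infty(\varepsilon)=\varepsilon^{-a/f(1)+o(1)}$.*

*(ii) If $\lambda/w_r>a/f(1)$ and $f(1)<f(2)<f(3)$, then for all $\varepsilon\in(0,1)$,*
$$c\,\varepsilon^{-\lambda/w_r}\le K_r(\varepsilon)\le C\,\varepsilon^{-\lambda/w_r}.$$

Substituting the values in Remark 1.2 gives the following.

**Corollary 2.3 (Linear attachment).** *Let $f(k)=k+\beta$ with $\beta>-1$, and fix $r\in\mathbb N_0$. If $r<(1+\beta)^2/(2+\beta)$, then*
$$K_r(\varepsilon)\asymp\varepsilon^{-\frac{2+\beta}{1+\beta+r(2+\beta)}},$$
*which exceeds $K_\infty(\varepsilon)$ by a positive power of $1/\varepsilon$. Otherwise $K_r(\varepsilon)$ and $K_\infty(\varepsilon)$ both equal $\varepsilon^{-1/(1+\beta)+o(1)}$.*

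**Remark 2.4.**

(a) For $r=0$ the exponent is that of [BH23]. For $r=1$ and $f(k)=k$ it is that of [CCLLR24]. For $f(k)=k+1$, the exponents at radii $0,1,2$ are $3/2$, $3/5$ and $1/2$, and no algorithm improves on the last.

(b) We always have $\gamma_1<\gamma_0$. So the degree never has the optimal exponent under our assumptions.

(c) If $a=0$, every fixed radius needs a polynomial budget, although the unrestricted budget is subpolynomial.

(d) $D_i(v)$ is the maximum of $D_{i-1}$ over $v$ and its neighbors. Hence $\Psi_r$ can be computed in $r$ rounds, in each of which every vertex sends one integer to its neighbors.

### 2.2 Growing radius

Define
$$A=\int_0^1\log\hat\mu(\lambda u)\,du\in(0,\infty].$$
Finiteness of $A$ forces $a=0$. It holds if $f(k)\le Ck^\alpha$ with $\alpha<1$, since (1.2) then gives $\hat\mu(\theta)\le C\theta^{-1/(1-\alpha)}$ for $\theta\le\lambda$.

**Theorem 2.5.** *Assume (A1)–(A3) and $A<\infty$. Put*
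$$r_*=\Big\lfloor\sqrt{\frac{\lambda\log(1/\varepsilon)}{Af(2)}}\Big\rfloor,\qquad \bar r=\min\{r,r_*\}.$$
*Then, as $\varepsilon\to0$, uniformly in $r\in\mathbb N_0\cup\{\infty\}$,*
$$\log K_r(\varepsilon)=(1+o(1))\Big(\frac{\lambda\log(1/\varepsilon)}{f(1)+\bar rf(2)}+A\bar r\Big).$$
*The measure $\Psi_{\bar r}$ attains this asymptotic. In particular, if $r/r_*\to x\in(0,1]$, then*
$$\frac{\log K_r(\varepsilon)}{\log K_\infty(\varepsilon)}\to\frac12\Big(x+\frac1x\Big).$$

**Remark 2.6.**

(a) Radius $(1-o(1))r_*$ is therefore necessary and sufficient to match $\log K_\infty(\varepsilon)$ to first order. The limiting curve does not depend on $f$.

(b) All our upper bounds hold in a stronger form. With probability at least $1-\varepsilon$, the root lies in the confidence set for all $n$ simultaneously, however ties are broken.

(c) The radius may depend on $\varepsilon$ but not on $n$. We do not treat non-monotone $f$ or networks with cycles.

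### 2.3 Outline of proof techniques

1. Embed the tree in continuous time. If the tree starts as a path with the root at one end, the first $r+1$ vertices of the path receive no new neighbor until time $t$ with probability $e^{-w_rt}$. The root's $r$-view then resembles those of about $e^{\lambda t}$ young vertices. This gives the exponent $\lambda/w_r$.

2. For large $r$, each young family contains many such vertices. Lemma 5.1 reduces their contribution to a first moment, which produces the term $Ar$.

3. For the upper bounds, each degree gives an estimate of a birth time. As in [AFKLT24], we bound the score of the root and then count the vertices that can beat it. The count uses high moments of a weighted sum over the branching process.

## 3 Branching process embedding

Let $BP$ be the branching process in which each individual $u$ has its $k$th child at age $\sigma_{u,k}=\sum_{i\le k}E_{u,i}/f(i)$. Individuals are indexed by Ulam–Harris words, and the *clocks* $E_{u,i}$ are independent mean one exponentials. The founder is born at time $0$. We give it one external edge, so that every degree is one plus the number of children. A tree with such an external edge is called *planted*.

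Form $\mathcal T(t)$ by joining two independent copies of $BP(t)$, founded by $v_0$ and $v_1$, along their external edges. This is a non-explosive Markov process in which a vertex of degree $k$ gains a leaf at rate $f(k)$. Let $(\mathcal F_t)$ be its filtration and $T_n$ the first time it has $n+1$ vertices. By the Athreya–Karlin embedding [AK68, RTV07], we may take $\mathcal G_n=\mathcal T(T_n)$.

Write $b_u$ for the birth time of $u$, $|u|$ for its generation, and $u^{(i)}$ for its $i$th ancestor, with $u^{(0)}=u$. If $i>|u|$, let $u^{(i)}$ be the founder. Write $u\succeq z$ if $u$ is $z$ or a descendant of $z$. The *gaps* of $u$ are
$$g_j(u)=b_{u^{(j)}}-b_{u^{(j+1)}},\qquad 0\le j<|u|.$$
By the branching property, for measurable $F\ge0$,
$$E\sum_{u\in BP,\ |u|=n}F(g_0(u),\dots,g_{n-1}(u))=\int F\,d\mu^{\otimes n}.\tag{3.1}$$

### 3.1 Population size

We use two known facts. Part (a) is [BB22, Theorem 3.5]. Part (b) follows from [MR19, Theorem 4], whose hypotheses are checked in [BH23, Section 3.1]. Assumptions (A1)–(A3) imply the assumptions on $f$ made in [BB22, BH23].

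**Theorem 3.1.** *(a) $e^{-\lambda t}|BP(t)|$ converges almost surely to a strictly positive limit.*

*(b) For every $p\in\mathbb N$, $\sup_{t\ge0}E\,(e^{-\lambda t}|BP(t)|)^p<\infty$.*

**Lemma 3.2.** *There is $c_*\in(0,1)$ such that, for every $t\ge0$, with probability at least $1/2$ the tree $BP(t)$ has at least $\lfloor c_*e^{\lambda t}\rfloor$ childless individuals.*

*Proof.* Condition on $BP(t-1)$. Independently, each of its individuals has probability at least $(1-e^{-f(1)})e^{-f(1)}$ of having a child in $(t-1,t]$ that is childless at time $t$. Theorem 3.1(a) and the law of large numbers give the claim for large $t$. Decreasing $c_*$ makes it trivial for the remaining $t$. ∎

### 3.2 Moments of weighted sums

We need an inequality of Rosenthal type; compare [BBLM05].

**Lemma 3.3.** *Let $X_i\ge0$ be conditionally independent given a $\sigma$-field $\mathcal H$, and let $S=\sum_iX_i$. For integers $p\ge2$,*
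$$\|S\|_p\le\|E[S\mid\mathcal H]\|_p+p\,\|\sup_iX_i\|_p.$$

*Proof.* By monotone convergence, assume there are finitely many $X_i$, all bounded. We have
$$S^p=\sum_iX_iS^{p-1}\le\sum_iX_i(S-X_i)^{p-1}+(p-1)S^{p-2}\sum_iX_i^2.$$
By conditional independence, the first sum on the right has mean at most $E[E[S\mid\mathcal H]S^{p-1}]$. Also $\sum_iX_i^2\le S\sup_iX_i$. Apply Hölder's inequality and divide by $\|S\|_p^{p-1}$. ∎

Minkowski's inequality and both sides of (1.2) give
$$\|\hat\xi(\theta)\|_p\le e^{\kappa(p\theta)/p}\,\hat\mu(\theta).\tag{3.2}$$
For a radius $r\in\mathbb N_0$ and $s>0$, define
$$V(v)=f(1)b_v+f(2)\sum_{i=1}^rb_{v^{(i)}}=\sum_{j<|v|}w_{j\wedge r}\,g_j(v),\qquad Z=\sum_{v\in BP}e^{-sV(v)}.$$
Put $\theta_j=sw_{j\wedge r}$ and $\Pi_n=\prod_{j<n}\hat\mu(\theta_j)$. By (3.1), $EZ=\sum_{n\ge0}\Pi_n$. This is finite when $s>\gamma_r$, because then $\theta_0>a$ and $\theta_r>\lambda$.

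**Lemma 3.4.** *Let $s>\gamma_r$, and let $p\ge2$ be an integer with $psf(1)\ge2\lambda$. Then*
$$\|Z\|_p\le Cp^2e^{\kappa(psw_r)/p}\,EZ,$$
*where $C$ depends only on $f$.*

*Proof.* Put $B=e^{\kappa(psw_r)/p}$ and $\rho=\hat\mu(2\lambda)<1$. Fix $n$. For $|u|=k\le n$, let
$$\ell(u)=\exp\Big(-\sum_{j<k}\theta_{n-k+j}\,g_j(u)\Big),\qquad Z_{n,k}=\sum_{|u|=k}\ell(u).$$
Then $Z_{n,0}=1$, $Z=\sum_nZ_{n,n}$, and
$$Z_{n,k+1}=\sum_{|u|=k}\ell(u)\,\hat\xi_u(\theta_{n-k-1}),$$
where $\hat\xi_u$ is formed from the clocks of $u$. These summands are independent given the clocks of the earlier generations.

Since $p\theta_j\ge2\lambda$ for all $j$, (3.1) gives $E\sum_{|u|=k}\ell(u)^p\le\rho^k$. Bound the $p$th power of the supremum in Lemma 3.3 by the sum of the $p$th powers, and use (3.2). This yields
$$\|Z_{n,k+1}\|_p\le\hat\mu(\theta_{n-k-1})\big(\|Z_{n,k}\|_p+pB\rho^{k/p}\big).$$
By iteration, $\|Z_{n,n}\|_p\le\Pi_n+pB\sum_{k<n}\rho^{k/p}\Pi_{n-k}$. Sum over $n$ and use $(1-\rho^{1/p})^{-1}\le Cp$. ∎

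## 4 Martingales and apparent birth times

Let $d_u(t)$ be the degree of $u$ at time $t\ge b_u$. Its *apparent birth time* is
$$Y_u(t)=t-\Phi(d_u(t)).$$
Up to sign and a shift, this is the martingale used in [DM09, BB21, BH23].

We first show that no vertex appears much older than it is. Put
$$R_u=\sup_{k\ge0}\big(\Phi(k+1)-\sigma_{u,k}\big),\qquad R_z^\delta=\sup_{u\succeq z}\big(R_u-\delta(b_u-b_z)\big).$$
Both are non-negative. If $d_u(t)=k+1$, then $t\ge b_u+\sigma_{u,k}$. Hence, for $u\succeq z$ and $t\ge b_u$,
$$Y_u(t)\ge b_u-R_u\ge b_z+(1-\delta)(b_u-b_z)-R_z^\delta.\tag{4.1}$$

**Lemma 4.1.** *For $\delta\in(0,1)$, $\eta\ge2\lambda/\delta$ and $y\ge0$, we have $P(R_z^\delta>y)\le Ce^{\kappa(\eta)-\eta y}$.*

*Proof.* Doob's inequality and (1.2) give $P(R_u>y)\le e^{\kappa(\eta)-\eta y}$. We may take $z$ to be the founder. Since $R_u$ is independent of $b_u$, a union bound gives
$$P(R_z^\delta>y)\le e^{\kappa(\eta)-\eta y}\,E\sum_ue^{-2\lambda b_u}=\frac{e^{\kappa(\eta)-\eta y}}{1-\hat\mu(2\lambda)}.\qquad∎$$

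Next we show that the vertices near the root do not all appear young. Given $r$, put
$$N=\lceil w_r/f(1)\rceil,\qquad t_*=2(\log N)/f(1).$$
For $u\in\mathcal G_N$, define
$$U_u=\sup_{t\ge T_N}(Y_u(t)-T_N)^+,\qquad \omega_u=f(\min\{d_u(T_N),2\}).$$
Given $\mathcal F_{T_N}$, the variables $U_u$ are independent.

**Lemma 4.2.** *The following hold with constants independent of $r$.*

*(a) For $\delta\in(0,1)$, $E[e^{(1-\delta)\omega_uU_u}\mid\mathcal F_{T_N}]\le C_\delta$.*

*(b) If $f(1)<f(2)<f(3)$, then $P(U_u\ge y\mid\mathcal F_{T_N})\le Ce^{-\omega_uy}$ for $y\ge0$.*

*Proof.* Let $d=d_u(T_N)$, and let $E_i'/f(i)$, $i\ge d$, be the time that $u$ spends at degree $i$ after $T_N$. Then
$$U_u\le\frac1{f(1)}+X_d,\qquad\text{where } X_d=\sup_{k\ge d-1}\sum_{i=d}^k\frac{E_i'-1}{f(i)}.$$
Use Doob's inequality and the bound $-\log(1-x)-x\le x^2/(1-x)$. For $0<\eta<f(d)$ this gives
$$P(X_d\ge y)\le\exp\Big(-\eta y+\frac{\eta^2\Sigma}{1-\eta/f(d)}\Big).$$
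Taking $\eta=(1-\delta/2)\omega_u$ proves (a). For (b), take $\eta=f(2)$ if $d\ge3$. If $d\le2$, use $X_d\le E_d'/f(d)+X_{d+1}$. The two terms are independent, and $Ee^{f(d)X_{d+1}}<\infty$ because $f(d)<f(d+1)$. ∎

Let $B_i$ be the ball of radius $i$ around $v_0$ in $\mathcal G_N$, and let $m_i=\min_{u\in B_i}U_u$.

**Lemma 4.3.** *(a) For $0\le i\le r$, we have $\sum_{u\in B_i}\omega_u\ge w_i$.*

*(b) $f(1)m_0+f(2)\sum_{i=1}^rm_i\le\sum_{u\in\mathcal G_N}\omega_uU_u$.*

*(c) If an event $\mathcal E$ is determined by $(\mathcal G_n)_{n\ge1}$, then $P(\mathcal E)\le2P(\mathcal E,\ T_N\le t_*)$.*

*Proof.* (a) If $B_i$ is the whole tree, the sum is at least $Nf(1)\ge w_r$. Otherwise some path of length $i+1$ starts at $v_0$. Its $i$ interior vertices lie in $B_i$ and have degree at least $2$.

(b) Fix $0\le y<m_0$, and let $j$ be the largest index $i\le r$ with $m_i>y$. The $m_i$ are non-increasing, so (a) gives
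$$f(1)\mathbf 1_{\{m_0>y\}}+f(2)\sum_{i=1}^r\mathbf 1_{\{m_i>y\}}=w_j\le\sum_u\omega_u\mathbf 1_{\{U_u>y\}}.$$
For $y\ge m_0$ the left side vanishes. Integrate over $y$.

(c) Given the whole sequence $(\mathcal G_n)$, the increment $T_{k+1}-T_k$ is exponential with rate at least $(k+1)f(1)$. So the conditional mean of $T_N$ is at most $t_*/2$. Apply Markov's inequality; if $N=1$, then $T_N=t_*=0$. ∎

## 5 A rerooting approach for budget lower bounds

Let $r\in\mathbb N_0$. Take a Borel set $\Gamma\subset(0,\infty)^r$ and numbers $h,y\ge0$ such that
$$\sum_{j<r}g_j\le h\quad\text{and}\quad\sum_{j<r}w_jg_j\le y\qquad\text{for all }(g_0,\dots,g_{r-1})\in\Gamma.\tag{5.1}$$
A *candidate* is an individual of generation $r$ in $BP$ whose vector of gaps lies in $\Gamma$. By (3.1), the set $\mathcal C$ of candidates has mean size $M=\mu^{\otimes r}(\Gamma)$. For $r=0$, the founder is the only candidate and $M=1$. For $t\ge0$ put
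$$q(t)=\exp\{-w_rt-y-(\Delta+f(1))h\}.$$

Let $PP_r$ follow the same dynamics as $BP$, but started at time $0$ from a path $z_0z_1\cdots z_r$ planted at $z_r$. Initially $z_0$ has degree $1$ and the other vertices have degree $2$. The next lemma compares $z_0$ with the candidates of a family founded at the later time $t$. Its proof is a spine computation in the spirit of [LPP95].

**Lemma 5.1.** *Let $s>t+h$, and let $F\ge0$ be an isomorphism invariant function of a planted tree with a marked vertex. Then*
$$EF(PP_r(s),z_0)\ge q(t)\,E\sum_{v\in\mathcal C}F(BP(s-t),v).$$

*Proof.* On the right side, shift time so that the founder is born at time $t$. On both sides, call the path $z_r,\dots,z_0$ from the planted vertex to the marked vertex the *spine*. Let $\mathbf x_j$ be the set of times up to $s$ at which $z_j$ gains a neighbor off the spine. Put $n_j=|\mathbf x_j|$ and $n_j(u)=|\mathbf x_j\cap[0,u]|$.

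Given $\mathbf x=(\mathbf x_0,\dots,\mathbf x_r)$, these neighbors found independent copies of $BP$. So the conditional mean of $F$ is the same function $\bar F(\mathbf x)$ on both sides.

The left side equals $\int\bar F(\mathbf x)\mathsf p(\mathbf x)\,d\mathbf x$. Here $d\mathbf x$ includes summation over the $n_j$ and Lebesgue measure on the ordered times, and
$$\mathsf p(\mathbf x)=\Big(\prod_{i=1}^{n_0}f(i)\Big)e^{-\int_0^sf(1+n_0(u))du}\ \prod_{j=1}^r\Big(\prod_{i=2}^{n_j+1}f(i)\Big)e^{-\int_0^sf(2+n_j(u))du}.$$

On the right side, let $t=t_r<t_{r-1}<\dots<t_0$ be the birth times along the spine, and put $g_j=t_j-t_{j+1}$. Summing over which child of $z_j$ continues the spine amounts to integrating $t_{j-1}$ with no ordering constraint relative to $\mathbf x_j$. So the expected sum equals $\int_\Gamma\int\bar F(\mathbf x)\mathsf p_g(\mathbf x)\,d\mathbf x\,dg$. Here $\mathsf p_g(\mathbf x)=0$ unless $\mathbf x_j\subset(t_j,s]$ for all $j$, and in that case
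$$\mathsf p_g(\mathbf x)=\Big(\prod_{i=1}^{n_0}f(i)\Big)e^{-\int_{t_0}^sf(1+n_0(u))du}\ \prod_{j=1}^r\Big(\prod_{i=1}^{n_j+1}f(i)\Big)e^{-\int_{t_j}^sf(1+n_j(u)+\mathbf 1\{u\ge t_{j-1}\})du}.$$

Compare the exponents in the two densities. For $j\ge1$, the interval $[0,t_j]$ contributes $f(2)t_j$ to the first and nothing to the second. The integrands differ by at most $\Delta$ on $(t_j,t_{j-1})$, and they agree afterwards. For $j=0$, the only difference is $f(1)t_0$. Therefore
$$\mathsf p_g(\mathbf x)\le f(1)^r\exp\Big\{f(1)t_0+f(2)\sum_{j=1}^rt_j+\Delta(t_0-t)\Big\}\,\mathsf p(\mathbf x).$$
Now $f(1)t_0+f(2)\sum_{j\ge1}t_j=w_rt+\sum_{j<r}w_jg_j\le w_rt+y$, and $t_0-t\le h$. Finally, $\Gamma$ has Lebesgue measure at most $h^r/r!$, and $f(1)^rh^r/r!\le e^{f(1)h}$. ∎

Let $\pi_r$ be the probability that $\mathcal G_{r+1}$ is the path $v_0v_1\cdots v_{r+1}$. Then
$$\pi_r=\prod_{j=1}^r\frac{f(1)}{2f(1)+(j-1)f(2)}\ge\frac{(f(1)/f(2))^r}{(r+1)!}.\tag{5.2}$$

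**Proposition 5.2.** *Let $\Psi$ be $r$-local, $t\ge0$ and $K\le c_*Me^{\lambda t}/2$. Then*
$$\liminf_{n\to\infty}P(v_0\notin H_{K,\Psi}(\mathcal G_n))\ge\tfrac14\,\pi_r\,q(t)\,M.$$
*When $t=0$, this holds for every centrality measure.*

*Proof.* **Step 1: Rerooting.** Condition on $\mathcal G_{r+1}$ being the path above, and restart time at $0$. The edge $v_rv_{r+1}$ separates a copy of $PP_r$, with $z_0=v_0$, from an independent copy of $BP$ founded by $v_{r+1}$. Call the latter the *bulk*.

Define a reference process $\mathcal R$ with the same bulk. In it, the copy of $PP_r$ is replaced by the single leaf $v_r$, which is frozen until time $t$ and then founds a copy of $BP$. After time $t$, the process $\mathcal R$ has the same dynamics as $\mathcal T$.

Let $J=\lfloor c_*e^{\lambda t}\rfloor$, and let $\mathcal L$ be the event that the bulk has at least $J$ childless individuals at time $t$. By Lemma 3.2, $P(\mathcal L)\ge1/2$. On $\mathcal L$, take $v_r$ together with the $J$ oldest such individuals. Given the history up to time $t$, these $J+1$ leaves found independent copies of $BP$, which are also independent of the growth elsewhere. Let $\mathcal C_0,\dots,\mathcal C_J$ be their sets of candidates, with $\mathcal C_0$ belonging to $v_r$.

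Fix $s>t+h$, and let $\tau_n$ be the first time $\mathcal R$ has $n+1$ vertices. For a tree $G$ with at most $n$ vertices, let $\varphi(G,v)$ be the probability that $v$ is outside $H_{K,\Psi}$ once $G$ has grown to $n+1$ vertices. Put $\varphi(G,v)=0$ for larger $G$. Condition on the bulk up to time $s$, and apply Lemma 5.1 with $F$ equal to $\mathbf 1_{\mathcal L}\,\varphi$, evaluated on the planted tree joined to the bulk. By the Markov property at time $s$,
$$P(v_0\notin H_{K,\Psi}(\mathcal G_n))\ge\pi_r\,q(t)\,E\big[\,|\mathcal C_0\setminus H_{K,\Psi}(\mathcal R(\tau_n))|\,;\ \mathcal L,\ \tau_n>s\big].\tag{5.3}$$

**Step 2: Exchangeability.** On $\mathcal L\cap\{\tau_n>s\}$, let $H'$ consist of the $K$ highest ranked vertices of $\bigcup_i\mathcal C_i$ at time $\tau_n$, or of all of them if there are fewer. Every candidate in $H_{K,\Psi}(\mathcal R(\tau_n))$ belongs to $H'$.

A candidate is at distance $r$ from the founder of its family, so its $r$-view is determined by that family. Permuting the $J+1$ families changes neither $\tau_n$ nor the multiset of degrees. Hence $E[|\mathcal C_i\cap H'|;\mathcal L,\tau_n>s]$ does not depend on $i$, and so it is at most $KP(\mathcal L)/(J+1)$. If $t=0$, then $J=0$ and this bound needs no locality.

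Since $\tau_n\to\infty$ almost surely, the expectation in (5.3) has lower limit at least
$$P(\mathcal L)\Big(M-\frac K{J+1}\Big)\ge\frac M4.\qquad∎$$

The second obstruction is that the root may be a leaf next to a hub. The argument adapts that of [BDL17] for $f(k)=k$.

**Lemma 5.3.** *Suppose $a>0$, and fix $\delta>0$. For every centrality measure $\Psi$ and every $K\ge1$,*
$$\liminf_{n\to\infty}P(v_0\notin H_{K,\Psi}(\mathcal G_n))\ge cK^{-f(1)/a-\delta}.$$

*Proof.* Let $k$ be the least integer with $f(k)e^{-f(1)}\ge8K$, so that $k\le CK$. Put $t=\Phi(k)+2\sqrt\Sigma+1$. By Chebyshev's inequality, $d_{v_1}(t-1)\ge k$ with probability at least $3/4$.

On that event, consider the children of $v_1$ born in $(t-1,t]$ that are childless at time $t$. Their number dominates a Poisson variable of mean $8K$, so it is at least $2K$ with probability at least $1/2$. Independently, $v_0$ is childless at time $t$ with probability $e^{-f(1)t}$.

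If all this happens, $v_0$ is one of more than $2K$ leaves adjacent to $v_1$. These leaves are permuted by automorphisms of $\mathcal T(t)$. So on $\{T_n>t\}$ they have equal conditional probabilities, given $\mathcal F_t$, of lying in $H_{K,\Psi}(\mathcal G_n)$. Each of these probabilities is at most $1/2$. The lower limit is therefore at least $\frac3{16}e^{-f(1)t}$. To conclude, use $\Phi(k)\sim a^{-1}\log k$. ∎

## 6 Fixed radius: Proof of Theorem 2.2

### 6.1 Lower bound

Fix $r$ and take $\Gamma=(0,1]^r$, $h=r$ and $y=rw_r$. Then $M$ is a positive constant. Given $K\ge1$, apply Proposition 5.2 with $t=\lambda^{-1}\log^+(2K/(c_*M))$. Every $r$-local measure then has limiting error at least $cK^{-w_r/\lambda}$, so
$$K_r(\varepsilon)\ge c\,\varepsilon^{-\lambda/w_r}.$$
We also have $K_r(\varepsilon)\ge K_\infty(\varepsilon)\ge\varepsilon^{-a/f(1)+o(1)}$. This follows from Lemma 5.3 if $a>0$, and is trivial if $a=0$. These are all the lower bounds in the theorem.

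### 6.2 Upper bound

Let $\mathcal E_K(\Psi)$ be the event that, for some $n$, more than $K$ vertices $v$ satisfy $\Psi(\mathcal G_n,v)\ge\Psi(\mathcal G_n,v_0)$. Outside this event, $v_0\in H_{K,\Psi}(\mathcal G_n)$ for all $n$. If $K\ge N$, any $n$ witnessing the event satisfies $n\ge N$.

The following estimate is uniform in $r$, and we use it again in Section 7.

**Proposition 6.1.** *Fix $\delta\in(0,1/6)$ and $C_1<\infty$. For all sufficiently small $\varepsilon$, all $r$ with $w_r\le C_1\sqrt L$, and all $s,p$ as in Lemma 3.4, we have $P(\mathcal E_K(\Psi_r))\le\varepsilon$ whenever*
$$K\ge\max\big\{N,\ 2(4/\varepsilon)^{1/p}e^{(1+6\delta)sL}\|Z\|_p\big\}.$$

*Proof.* Let $Y_v^{(i)}(t)$ be the minimum of $Y_u(t)$ over $u\in\mathcal T(t)$ within distance $i$ of $v$. Then
$$S_v(t):=w_rt-\Psi_r(\mathcal T(t),v)=f(1)Y_v^{(0)}(t)+f(2)\sum_{i=1}^rY_v^{(i)}(t).$$

**Step 1: The root.** By Lemma 4.3(b), $S_{v_0}(t)\le w_rT_N+\sum_u\omega_uU_u$ for all $t\ge T_N$. Since $N=O(\sqrt L)$, Lemma 4.2(a) gives
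$$P\Big(\sum_u\omega_uU_u>(1+2\delta)L\Big)\le C_\delta^{N+1}e^{-(1-\delta)(1+2\delta)L}=o(\varepsilon).$$
Also $w_rt_*=O(\sqrt L\log L)$. So on $\{T_N\le t_*\}$, outside an event of probability $o(\varepsilon)$,
$$S_{v_0}(t)\le(1+3\delta)L\qquad\text{for all }t\ge T_N.\tag{6.1}$$

**Step 2: The other vertices.** If $u$ is within distance $i$ of $v$, then $b_u\ge b_{v^{(i)}}$. Indeed, $u\succeq v^{(i)}$ if $i\le|v|$, and otherwise $b_{v^{(i)}}=0$. Put $R^\delta=\max\{R^\delta_{v_0},R^\delta_{v_1}\}$. By (4.1),
$$S_v(t)\ge(1-\delta)V(v)-w_rR^\delta\qquad\text{for all }v\text{ and }t\ge b_v.\tag{6.2}$$
Apply Lemma 4.1 with $y=\delta\sqrt L/C_1$ and $\eta=2C_1\sqrt L/\delta$. By (1.1),
$$P(w_rR^\delta>\delta L)\le Ce^{o(L)-2L}=o(\varepsilon).$$

**Step 3: Counting.** Suppose (6.1) holds and $w_rR^\delta\le\delta L$. By (6.2), a vertex that scores at least as high as the root at some time $t\ge T_N$ satisfies
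$$V(v)\le\frac{1+4\delta}{1-\delta}L\le(1+6\delta)L.$$
There are at most $e^{(1+6\delta)sL}(Z+Z')$ such vertices, where $Z$ and $Z'$ are the sums over the two founding families. Lemma 4.3(c) and Markov's inequality now give
$$P(\mathcal E_K(\Psi_r))\le o(\varepsilon)+2\Big(\frac{2e^{(1+6\delta)sL}\|Z\|_p}K\Big)^p\le o(\varepsilon)+\frac\varepsilon2.$$
The $o(\varepsilon)$ term is uniform in $r,s,p$. ∎

*Proof of Theorem 2.2(i).* Fix $s>\gamma_r$ and a large integer $p$. By Lemma 3.4, $\|Z\|_p<\infty$. Proposition 6.1 gives
$$\limsup_{\varepsilon\to0}\frac{\log K_{\Psi_r}(\varepsilon)}L\le(1+6\delta)s+\frac1p.$$
Let $p\to\infty$, $\delta\to0$ and $s\downarrow\gamma_r$. The upper bound on $K_\infty$ follows because $K_\infty\le K_r$ for every $r$, and $\gamma_r\to a/f(1)$. ∎

### 6.3 The exact order

Assume the hypotheses of Theorem 2.2(ii), with $r$ fixed. Choose $\nu$ with $a/\lambda<\nu<f(1)/w_r$, and consider the $r$-local measure
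$$\Psi'(v)=\nu\,\Phi(D_0(v))+(1-\nu)\,\Phi(D_r(v)).$$
It ranks vertices in increasing order of $S'_v(t)=\nu Y_v(t)+(1-\nu)Y_v^{(r)}(t)$. It suffices to show that $P(\mathcal E_K(\Psi'))\le CK^{-w_r/\lambda}$ for $K\ge N$.

**Step 1: The root.** For $t\ge T_N$ we have $S'_{v_0}(t)\le T_N+Q$, where $Q=m_r+\nu(U_{v_0}-m_r)$. Let $x\ge0$ be an integer. If $Q\ge x$, then either $m_r\ge x$, or there is an integer $0\le j<x$ with
$$m_r\ge j\quad\text{and}\quad U_{v_0}\ge j+(x-j-1)/\nu.$$
Lemmas 4.2(b) and 4.3(a), together with conditional independence, give
$$P(Q\ge x\mid\mathcal F_{T_N})\le Ce^{-w_rx}+C\sum_{j=0}^{x-1}e^{-w_rj-f(1)(x-j-1)/\nu}\le Ce^{-w_rx}.\tag{6.3}$$
The last inequality uses $f(1)/\nu>w_r$.

**Step 2: The other vertices.** Put
$$\underline S_v=\nu(b_v-R_v)+(1-\nu)\inf_u(b_u-R_u),$$
where $u$ ranges over all individuals, whenever born, within distance $r$ of $v$. By (4.1), $S'_v(t)\ge\underline S_v$. Let $\mathcal N(x)$ be the number of $v$ with $\underline S_v\le x$. We claim that, for each fixed $p\in\mathbb N$,
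$$\|\mathcal N(x)\|_p\le Ce^{\lambda x},\qquad x\ge0.\tag{6.4}$$

Since $\lambda\nu>a$, we can fix $\delta\in(0,1)$ and $\lambda'\in(0,\lambda)$ with $\theta:=\lambda'\nu(1-\delta)>a$. Define
$$\psi(x)=\min\{e^{\lambda'x},e^{2\lambda x}\},\qquad \chi_z=e^{2\lambda R_z^\delta}\sum_{v\succeq z,\ |v|\le|z|+r}e^{-\theta(b_v-b_z)}.$$
The variable $\chi_z$ is independent of $b_z$, and its law does not depend on $z$. It has all moments. For the first factor this is Lemma 4.1. For the second, the conditional Minkowski inequality bounds the $L^p$ norm of the contribution of the $k$th generation below $z$ by $\|\hat\xi(\theta)\|_p^k$, which is finite by (3.2).

If $|v|\ge r$ and $z=v^{(r)}$, then (4.1) gives
$$\underline S_v\ge b_z+\nu(1-\delta)(b_v-b_z)-R_z^\delta.$$
Use $\mathbf 1_{\{\underline S_v\le x\}}\le e^{\eta(x-\underline S_v)}$ with $\eta=\lambda'$ and with $\eta=2\lambda$. It follows that the vertices with a given $z$ contribute at most $\psi(x-b_z)\chi_z$ to $\mathcal N(x)$. The same argument with $\max\{R^\delta_{v_0},R^\delta_{v_1}\}$ shows that the vertices with $|v|<r$ contribute at most $2e^{\lambda x}\chi_{v_0}\chi_{v_1}$. Thus
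$$\mathcal N(x)\le2e^{\lambda x}\chi_{v_0}\chi_{v_1}+\sum_{j\ge0}\psi(x-j)\sum_{z\in\mathcal T(j+1)}\chi_z.$$
By the power mean inequality, the Cauchy–Schwarz inequality and Theorem 3.1(b),
$$E\Big(\sum_{z\in\mathcal T(j+1)}\chi_z\Big)^p\le\Big(E|\mathcal T(j+1)|^{2p-1}\cdot E|\mathcal T(j+1)|\cdot E\chi_{v_0}^{2p}\Big)^{1/2}\le Ce^{p\lambda j}.$$
Since $\sum_j\psi(x-j)e^{\lambda j}\le Ce^{\lambda x}$, this proves (6.4).

**Step 3: Negative correlation.** Given $\mathcal F_{T_N}$, the unused clocks and the remaining parts of the running clocks are independent. The variable $Q$ is non-decreasing in them. So is each
$$b_u-R_u=\inf_k\big(b_u+\sigma_{u,k}-\Phi(k+1)\big).$$
Distances between Ulam–Harris words do not depend on the clocks, so $\mathcal N(x)$ is non-increasing in them. By Harris's inequality [Har60], an increasing event and a decreasing event are negatively correlated under a product measure.

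On $\mathcal E_K(\Psi')\cap\{T_N\le t_*\}$ we have $\mathcal N(t_*+\lfloor Q\rfloor+1)>K$. Fix an integer $p>w_r/\lambda$. Lemma 4.3(c), Harris's inequality, (6.3) and (6.4) give
$$
\begin{aligned}
P(\mathcal E_K(\Psi'))&\le2\sum_{x\ge0}P\big(Q\ge x,\ \mathcal N(t_*+x+1)>K\big)\\
&\le C\sum_{x\ge0}e^{-w_rx}\min\{1,(e^{\lambda x}/K)^p\}\le CK^{-w_r/\lambda}.
\end{aligned}
$$
Together with Section 6.1, this proves Theorem 2.2(ii). ∎

## 7 Growing radius: Proof of Theorem 2.5

Assume $A<\infty$, so that $a=0$. By passing to subsequences, it suffices to treat two cases as $\varepsilon\to0$: either $r$ is a finite constant, or $r\to\infty$ (allowing $r=\infty$). The first case is Theorem 2.2(i), so assume the second.

Put $\phi(u)=\log\hat\mu(\lambda u)$. This function is smooth, convex and decreasing on $(0,\infty)$, and $\phi(1)=0$. Since $u\phi(u)\le\int_0^u\phi$, integration by parts gives
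$$\lim_{u\to0}u\phi(u)=0,\qquad\int_0^1u|\phi'(u)|\,du=A.\tag{7.1}$$
We also use the inequalities $j/r\le w_j/w_r\le(j+1)/r$ for $0\le j<r$, which follow from $f(1)\le f(2)$.

### 7.1 Lower bound

We first choose a set $\Gamma$ that yields many candidates.

**Lemma 7.1.** *Fix $\delta\in(0,A)$. For all large finite $r$, there is a set $\Gamma$ satisfying (5.1) with*
$$h=C_\delta r,\qquad y=(A+\delta)rw_r/\lambda,\qquad M\ge e^{(2A-\delta)r}.$$

*Proof.* For $\eta\in(0,1)$, put
$$A_\eta=\int_0^1\phi(u\vee\eta)\,du,\qquad A'_\eta=\int_0^1(u\vee\eta)\,|\phi'(u\vee\eta)|\,du.$$
Convexity gives $\eta^2|\phi'(\eta)|\le2\int_0^\eta u|\phi'(u)|\,du$. So, by (7.1), both integrals tend to $A$ as $\eta\to0$. Fix $\eta$ such that both are within $\delta/4$ of $A$.

Let $u_j=(w_j/w_r)\vee\eta$. Under a probability measure $\tilde P$, let $g_0,\dots,g_{r-1}$ be independent, with $g_j$ having law $e^{-\lambda u_jg}\mu(dg)/\hat\mu(\lambda u_j)$. The variable $X=\sum_j\lambda u_jg_j$ has mean and variance
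$$\sum_ju_j|\phi'(u_j)|=(A'_\eta+o(1))r,\qquad\sum_ju_j^2\phi''(u_j)=O(r).$$
Hence the set $\Gamma=\{|X/r-A|\le\delta/2\}$ satisfies $\tilde P(\Gamma)\to1$. Undoing the tilt gives
$$M=e^{\sum_j\phi(u_j)}\,\tilde E[e^X;\Gamma]\ge e^{(A_\eta+A-\delta/2+o(1))r}\ge e^{(2A-\delta)r}.$$
Finally, $\sum_jw_jg_j\le w_rX/\lambda$ and $\sum_jg_j\le X/(\lambda\eta)$, which gives (5.1) on $\Gamma$. ∎

Apply Proposition 5.2 at a large radius $j$, with this set $\Gamma$. By (5.2), $\log(1/\pi_j)=O(j\log j)=o(jw_j)$. Also $M\ge1$. So for $t\ge0$ and $K\le\frac12c_*e^{\lambda t+(2A-\delta)j}$,
$$\liminf_{n\to\infty}P(v_0\notin H_{K,\Psi}(\mathcal G_n))>\exp\{-w_jt-(A+2\delta)jw_j/\lambda\}.\tag{7.2}$$
This holds for every $j$-local $\Psi$, and for every $\Psi$ if $t=0$.

Let $j_\delta$ be the largest $j$ with $(A+2\delta)jw_j\le\lambda L$. Then $j_\delta\le r_*$ and $j_\delta/r_*\to\sqrt{A/(A+2\delta)}$.

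If $r\le j_\delta$, take $j=r$ and $\lambda t=\lambda L/w_r-(A+2\delta)r\ge0$. The right side of (7.2) then equals $\varepsilon$, so
$$\log K_r(\varepsilon)\ge\frac{\lambda L}{w_r}+(A-3\delta)r-C.$$

If $r>j_\delta$, take $j=j_\delta$ and $t=0$. The right side of (7.2) is then at least $\varepsilon$, so
$$\log K_r(\varepsilon)\ge\log K_\infty(\varepsilon)\ge(2A-\delta)j_\delta-C.$$
In this case $j_\delta\le\bar r\le r_*$, and therefore
$$\frac{\lambda L}{w_{\bar r}}+A\bar r\le(A+2\delta+o(1))j_\delta+Ar_*.$$

In both cases, the ratio of $\log K_r(\varepsilon)$ to $\lambda L/w_{\bar r}+A\bar r$ is at least $1-C\delta-o(1)$, with $C$ independent of $\delta$. Letting $\delta\to0$ proves the lower bound.

### 7.2 Upper bound

Since $K_r\le K_{\Psi_{\bar r}}$, we may assume $r\le r_*$. Then $w_r=O(\sqrt L)$. Fix $\delta\in(0,1/6)$ and take
$$s=\frac{(1+\delta)\lambda}{w_r},\qquad p=\Big\lceil\frac{w_r}{\delta f(1)}\Big\rceil.$$
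These satisfy the hypotheses of Lemma 3.4.

For $j<r$ we have $\hat\mu(sw_j)\le e^{\phi(w_j/w_r)}$, and the right side is at least $1$. Also $\hat\mu(sw_r)=\hat\mu((1+\delta)\lambda)<1$. Hence
$$EZ\le(r+C_\delta)\exp\Big(\sum_{j<r}\phi(w_j/w_r)\Big).$$
By the monotonicity of $\phi$ and (7.1),
$$\sum_{j<r}\phi(w_j/w_r)\le\phi(f(1)/w_r)+\sum_{j=1}^{r-1}\phi(j/r)\le o(r)+Ar.$$
Since $p$ is of order $r$, (1.1) gives $\kappa(psw_r)/p=o(r)$. Lemma 3.4 therefore yields $\log\|Z\|_p\le Ar+o(r)$. By Proposition 6.1,
$$\log K_{\Psi_r}(\varepsilon)\le\big((1+6\delta)(1+\delta)\lambda+\delta f(1)\big)\frac L{w_r}+Ar+o(r).$$
Letting $\delta\to0$ proves the upper bound.

For the last assertion of the theorem, suppose $r/r_*\to x\in(0,1]$. Since $\lambda L/f(2)\sim Ar_*^2$, the main formula gives $\log K_r(\varepsilon)\sim Ar_*(x+1/x)$ and $\log K_\infty(\varepsilon)\sim2Ar_*$. ∎

## References

[AFKLT24] L. Addario-Berry, C. Fontaine, R. Khanfir, L.-R. Langevin and S. Têtu. Optimal root recovery for uniform attachment trees and $d$-regular growing trees. arXiv:2411.18614, 2024.

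[AK68] K. B. Athreya and S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. *Ann. Math. Statist.*, 39:1801–1817, 1968.

[BB21] S. Banerjee and S. Bhamidi. Persistence of hubs in growing random networks. *Probab. Theory Related Fields*, 180:891–953, 2021.

[BB22] S. Banerjee and S. Bhamidi. Root finding algorithms and persistence of Jordan centrality in growing random trees. *Ann. Appl. Probab.*, 32:2180–2210, 2022.

[BBLM05] S. Boucheron, O. Bousquet, G. Lugosi and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.*, 33:514–560, 2005.

[BDL17] S. Bubeck, L. Devroye and G. Lugosi. Finding Adam in random growing trees. *Random Structures Algorithms*, 50:158–172, 2017.

[BH23] S. Banerjee and X. Huang. Degree centrality and root finding in growing random networks. *Electron. J. Probab.*, 28:1–39, 2023.

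[CCLLR24] A. Contat, N. Curien, P. Lacroix, E. Lasalle and V. Rivoirard. Eve, Adam and the preferential attachment tree. *Probab. Theory Related Fields*, 2024. arXiv:2303.04752.

[CDL26] R. Coll Josifov, L. Devroye and G. Lugosi. A study of centrality measures in random recursive trees. arXiv:2603.19493, 2026.

[DM09] S. Dereich and P. Mörters. Random networks with sublinear preferential attachment: degree evolutions. *Electron. J. Probab.*, 14:1222–1267, 2009.

[FP17] A. Frieze and W. Pegden. Looking for vertex number one. *Ann. Appl. Probab.*, 27:582–630, 2017.

[Har60] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[LPP95] R. Lyons, R. Pemantle and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.*, 23:1125–1138, 1995.

[MR19] T. F. Móri and S. Rokob. Moments of general time dependent branching processes with applications. *Acta Math. Hungar.*, 159:131–149, 2019.

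[RTV07] A. Rudas, B. Tóth and B. Valkó. Random trees and general branching processes. *Random Structures Algorithms*, 31:186–202, 2007.

[SZ11] D. Shah and T. Zaman. Rumors in a network: who's the culprit? *IEEE Trans. Inform. Theory*, 57:5163–5181, 2011.
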